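# Approximate Hessian Consensus in Flooding Time for Fully Asynchronous Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Asynchronous Newton tracking learns the global Hessian by mixing the local Hessians while conserving their sum. We ask whether mixing and conservation are needed. To approximate a fixed snapshot of positive semidefinite local Hessians in dimension $d$, they are not. We give a randomized mechanism whose messages contain $O(\varepsilon^{-2}d\log(2d)\log(2d/\delta))$ real vectors, independently of the network size, the condition number and the number of merges. With probability at least $1-\delta$, simultaneously for all patterns of delay, loss and duplication, every node outputs the same $e^{\pm\varepsilon}$ spectral approximation of the sum as soon as a chain of messages has reached it from every node. We also prove that, for small $\varepsilon$ and on suitable networks, any protocol that is accurate at this earliest possible time needs messages of $d^2\varepsilon^{-2+o(1)}$ bits.**

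## I. INTRODUCTION

We study a directed network of $n$ agents that have no common clock and seek

$$x^*=\arg\min_{x\in\mathbb R^d}\ F(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

where the convex function $f_i$ is known only to node $i$. A second-order method for (1) has to give each node an estimate of the sum of the local Hessians. Pan and Liu [1] proposed a Newton tracking mechanism that does this fully asynchronously, and they combined it with the first-order methods of [2], [3].

Their mechanism rests on a conservation law: the matrices held by the nodes and those in transit always add up to the sum of the local Hessians. A lost or duplicated message breaks this law. Even with perfect links, the estimates become accurate only after the network has mixed, which can take exponentially longer than its diameter (Section V-B). The convergence theorem of [1] assumes that the estimates are already accurate [1, Assumption 3.1].

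Exact conservation is natural for gradients, because their sum determines the limit point. A Hessian serves as a preconditioner, and a relative approximation is enough. This suggests a question. *Can the nodes agree on an approximate global Hessian as quickly and robustly as they can agree on a maximum, with messages whose length does not grow with the network?* We show that they can, and we nearly determine the message length required.

**Decentralized Hessian Estimation.** Linear averaging is the usual tool, both in asynchronous methods [1], [4] and in synchronous ones [5]–[7]. Running sums protect it against packet loss [4], but it still has to mix. Forwarding every local Hessian, as in [8], avoids mixing at the cost of handling $n$ matrices at each node.

For $d=1$, our question is answered by propagating minima of exponential random variables [9], [10]. Applied entry by entry, this method makes errors proportional to the size of the entries. It therefore does not control the small eigenvalues of an ill-conditioned Hessian. Leverage-score sampling [11] controls all eigenvalues, and it can be repeated along a stream [12] or a tree of disjoint merges [13]. In a network, however, one contribution arrives along many paths and must be counted once.

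The closest result we know is the composable sketch of Esfandiari, Kacham, Mirrokni, Woodruff and Zhong [14], which handles such duplicates. It is built for a prescribed number $\Delta$ of rounds. Its messages have length $d^2\varepsilon^{-2}$, multiplied by logarithms and by a factor that grows at least linearly with $\Delta$. On a network of diameter comparable to $n$, this is no better than forwarding all the Hessians.

### A. Major Contribution

Our results concern positive semidefinite local Hessians that are fixed before the mechanism draws its random numbers.

- We give a mechanism with messages of $O(\varepsilon^{-2}d^2\log(2d)\log(2d/\delta))$ real numbers. With probability at least $1-\delta$, it is accurate to a factor $e^{\pm\varepsilon}$ at every node that has heard from all nodes (Theorem 3.1). This removes the dependence on $\Delta$ from [14]. In addition, one random event covers all schedules, including adaptive ones, and on that event these nodes agree exactly.
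- We prove that, for small $\varepsilon$ and on suitable networks, any protocol that is accurate at that time needs messages of $d^2\varepsilon^{-2}2^{-O(\sqrt{\log(1/\varepsilon)})}$ bits (Theorem 4.1). The related bounds we know are $\Omega(d^2)$ for storing one matrix [15] and $\Omega(\varepsilon^{-2})$ for counting distinct elements [16]. We show that the two costs essentially multiply.
- We obtain a common preconditioner for the methods of [1], and a $(1+4\varepsilon^2)$-optimal solution of decentralized least squares, at the same time and with the same probability.

### B. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A^2=x^\top Ax$. The pseudoinverse of $G$ is $G^+$, and $[n]=\{1,\dots,n\}$. For positive semidefinite matrices, $G\approx_\varepsilon H$ means $e^{-\varepsilon}H\preceq G\preceq e^{\varepsilon}H$.

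### C. Organization

Section II describes the model and the mechanism. Section III proves its guarantee, and Section IV proves the lower bound. Section V works out two examples, and Section VI concludes.

## II. PROBLEM SETTING AND ALGORITHM DEVELOPMENT

### A. Problem Setting

The nodes communicate over a directed graph. A *schedule* is a sequence of events. At each event one node is activated, reads finitely many messages that its in-neighbors broadcast earlier, and broadcasts one message. A message may be read late, out of order, repeatedly, or never.

Let $S_i^k$ consist of $i$ and all nodes from which a chain of messages has reached $i$ by event $k$. We say that $i$ has *heard from* these nodes. The first $k$ with $S_i^k=[n]$ is the *flooding time* of node $i$. In synchronous rounds without losses, flooding takes at most as many rounds as the diameter. The sets $S_i^k$ are used only in the analysis.

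*Assumption 2.1:* Node $i$ holds a $d\times d$ matrix $A_i\succeq0$, which does not depend on the random numbers of the mechanism.

The main example is $A_i=\nabla^2f_i(x_i)$, where $x_i$ is the current iterate. Put

$$H_S=\sum_{i\in S}A_i,\qquad H=H_{[n]}.$$

No protocol can reliably approximate $H$ before the flooding time, since the matrix of an unheard node can be arbitrarily large. We count communication only and allow exact real arithmetic. Remark 3.7 treats messages of finite precision.

### B. Proposed Hessian Flooding Mechanism

Fix $0<\varepsilon\le1/2$ and $0<\delta<1$, and set

$$b=\frac{\varepsilon^2}{32\ln(4d/\delta)},\quad a=e^{-4}b,\quad \Lambda=10+4\ln d,\quad \theta=\frac a{2\Lambda},\quad m=\frac d\theta. \tag{2}$$

Thus $m=O(\varepsilon^{-2}d\log(2d)\log(2d/\delta))$. We have not optimized the constants. Each node keeps a finite set of vectors, called its *sketch*, and uses three operations.

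**Drawing points.** Node $i$ writes $A_i=\sum_{v\in V_i}vv^\top$ with at most $d$ nonzero vectors. For each $v$ it draws an independent Poisson process of rate one on $(0,2/a]$. Each arrival time $t$ produces a *point* $z=v/\sqrt t$. Almost surely all points in the network are distinct. This is a vector form of the random ranks in [9], [10]. Rows are also rescaled by exponential variables in [17].

**Pruning.** Let $Y$ be a finite set of points. Call $w\in[0,1]^Y$ *admissible* if

$$w_z\,zz^\top\preceq\theta\,G_w\quad\text{for all }z\in Y,\qquad G_w:=\sum_{y\in Y}w_y\,yy^\top. \tag{3}$$

The admissible set is compact, contains $0$, and is closed under coordinatewise maxima. It therefore has a greatest element $w^*$, which is found by the semidefinite program that maximizes $\sum_zw_z$ subject to (3). Define

$$\mathbf{Prune}(Y)=\{z\in Y:\ w_z^*<1\}.$$

The weights are then discarded. A surviving point is never altered, so repeated merges do not accumulate error.

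**Reading.** For $G\succeq0$ whose range is $\operatorname{span}Y$, let $\ell_G(z)=z^\top G^+z$ and

$$T_Y(G)=\frac14\sum_{z\in Y}\left[\min\Big\{1,\frac b{\ell_G(z)}\Big\}-\min\Big\{1,\frac a{\ell_G(z)}\Big\}\right]zz^\top. \tag{4}$$

Let $\mathbf{Read}(Y)$ be the solution of $G=T_Y(G)$ if there is exactly one, and $0$ otherwise. This is an M-estimator of scatter in the style of Maronna [18], with a weight chosen to ignore small points. As for other such estimators [19], its solutions minimize a geodesically convex function.

---

**Algorithm 1** Hessian Flooding on node $i$

**Initialize:** Draw the points of $A_i$ and set $Y_i=\emptyset$. For each of these points $z$ in turn, set $Y_i\leftarrow\mathbf{Prune}(Y_i\cup\{z\})$.

**Repeat** whenever node $i$ is activated:

1. For each received sketch $Y$ in turn, set $Y_i\leftarrow\mathbf{Prune}(Y_i\cup Y)$.
2. Broadcast $Y_i$.
3. Output $\hat H_i=\mathbf{Read}(Y_i)$.

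---

A node needs to know only $d$, $\varepsilon$ and $\delta$. It uses no identifier, degree, delay bound or shared randomness. As in max-consensus, it does not detect when flooding is complete.

### C. Implementations of the Proposed Mechanism

1) **Newton Tracking with a Common Preconditioner:** Algorithms 2 and 3 of [1] multiply a tracked gradient $y_i$ by the inverse of a regularized tracked Hessian. We can use $\hat H_i^+y_i$ instead, absorbing the factor $n$ into the step size. Once all nodes use the same $\hat H\succ0$, the substitution $x=\hat H^{-1/2}\xi$ turns the updates into their first-order versions for the functions $f_i(\hat H^{-1/2}\xi)$. For convex quadratic $f_i$ and $\hat H\approx_\varepsilon H$, each transformed function is $e^\varepsilon$-smooth and their sum is $e^{-\varepsilon}$-strongly convex. The gradient tracker still relies on conservation.

2) **A Newton Direction without Tracking:** Suppose that $H\succ0$ and that the local gradients have the form $g_i=A_ip_i$. The Newton direction is $p=H^{-1}\sum_ig_i$. Run Algorithm 1 in dimension $d+1$ on

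$$B_i=[\,I,\,-p_i\,]^\top A_i\,[\,I,\,-p_i\,]\succeq0. \tag{5}$$

From the output $\hat B$, a node computes the minimizer $\hat p$ of $y\mapsto\|(y,1)\|_{\hat B}^2$. Corollary 3.8 bounds the error.

## III. CONVERGENCE ANALYSIS

*Theorem 3.1:* Under Assumption 2.1, every message of Algorithm 1 contains at most $m$ vectors. For each fixed $S\subseteq[n]$, with probability at least $1-\delta$ there is a matrix

$$\hat H_S\approx_\varepsilon H_S$$

with the following property. On every schedule, whenever node $i$ is activated at an event $k$ with $S_i^k=S$, it outputs $\hat H_S$.

*Remark 3.2:* For $S=[n]$, every node outputs the same matrix $\hat H$ from its flooding time onward, even if the schedule is chosen with knowledge of all the points. Replacing $\delta$ by $\delta/n$ gives the guarantee for all $\Delta$-hop neighborhoods at once, which is the task studied in [14].

*Proof:* The size bound follows from a theorem of Cohen, Lee, Musco, Musco, Peng and Sidford [20, Theorem 2]. It states that, for every finite $Y\subset\mathbb R^d$ and $\theta>0$, some $w\in[0,1]^Y$ satisfies $w_zz^\top G_w^+z\le\theta$ for all $z$ and has at most $d/\theta$ entries different from one. Since $\sqrt{w_z}\,z$ lies in the range of $G_w$, this $w$ is admissible. Hence $w^*\ge w$ and $|\mathbf{Prune}(Y)|\le m$.

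Now fix $S$. The case $H_S=0$ is trivial. All points drawn by nodes of $S$ lie in the range of $H_S$, and pruning and reading commute with linear isomorphisms of that range. We may therefore assume that

$$H_S=\sum_{i\in S}\sum_{v\in V_i}vv^\top=I$$

in a space of dimension at most $d$. In particular, $\|v\|\le1$ for each $v$.

For the analysis, extend the Poisson processes to $(0,\infty)$, and let $X$ be the resulting set of points of the nodes in $S$. Define the *core*

$$X^\circ=\{z\in X:\ \|z\|^2>a/2\}.$$

A core point has $t<2/a$, so it is actually drawn. We show that no core point is ever pruned and that only the core affects the output.

### A. Step I

We first define the good event. For measurable $\varphi:(0,\infty)\to[0,R]$ that vanishes near zero, put

$$Z(\varphi)=\sum_{z\in X}\varphi(\|z\|^2)\frac{zz^\top}{\|z\|^2},\qquad\bar\varphi=\int_0^\infty\frac{\varphi(\ell)}{\ell^2}\,d\ell.$$

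*Lemma 3.3:* For $0<s\le1$, each of the events

$$\lambda_{\max}(Z(\varphi))\ge(1+s)\bar\varphi,\qquad\lambda_{\min}(Z(\varphi))\le(1-s)\bar\varphi$$

has probability at most $d\exp(-s^2\bar\varphi/(3R))$.

*Proof:* The substitution $\ell=\|v\|^2/t$ gives

$$\mathbb EZ(\varphi)=\sum_v\frac{vv^\top}{\|v\|^2}\int_0^\infty\varphi(\|v\|^2/t)\,dt=\bar\varphi I.$$

The matrix Chernoff inequality [21, Theorem 1.1] gives the stated bounds for any finite sum of independent positive semidefinite matrices of order at most $d$ and norm at most $R$, when the sum has mean $\bar\varphi I$.

The points that contribute to $Z(\varphi)$ form a Poisson process of finite total intensity $\nu$. Its law is the limit in total variation, as $N\to\infty$, of $N$ independent trials that each produce one point with probability $\nu/N$. Each approximating sum has mean $\bar\varphi I$, so the bounds pass to the limit. ∎

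For $0<c<c'$, the function $\varphi_{c,c'}(\ell)=\min\{\ell,c'\}-\min\{\ell,c\}$ satisfies $\bar\varphi_{c,c'}=\ln(c'/c)$. We apply Lemma 3.3 to four functions.

| Function | $\bar\varphi$ | $R$ | $s$ |
|---|---|---|---|
| $\varphi_+=\varphi_{ae^{-\varepsilon},\,be^{\varepsilon}}$ | $4+2\varepsilon$ | $2b$ | $\varepsilon/4$ |
| $\varphi_-=\varphi_{ae^{\varepsilon},\,be^{-\varepsilon}}$ | $4-2\varepsilon$ | $b$ | $\varepsilon/4$ |
| $\varphi_0(\ell)=\ell\,\mathbf 1[2a<\ell<b/2]$ | $4-\ln4$ | $b/2$ | $1/2$ |
| $\varphi_1(\ell)=\min\{\ell,a/2\}\,\mathbf 1[\ell>1/(2m)]$ | $1+\ln(2d\Lambda)$ | $a/2$ | $1$ |

The last row uses $am=2d\Lambda$. In every row, $s^2\bar\varphi/(3R)\ge\varepsilon^2/(32b)=\ln(4d/\delta)$. Hence, with probability at least $1-\delta$,

$$\tfrac14Z(\varphi_+)\preceq(1+\tfrac\varepsilon2)(1+\tfrac\varepsilon4)I\preceq e^{3\varepsilon/4}I, \tag{6}$$

$$\tfrac14Z(\varphi_-)\succeq(1-\tfrac\varepsilon2)(1-\tfrac\varepsilon4)I\succeq e^{-20\varepsilon/21}I, \tag{7}$$

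$$Z(\varphi_0)\succ0, \tag{8}$$

$$Z(\varphi_1)\preceq2\big(1+\ln(2d\Lambda)\big)I. \tag{9}$$

In (7) we used $-\ln(1-x)\le x/(1-x)$ and $\varepsilon\le1/2$. These events do not involve the schedule. We assume them from now on, and the rest of the proof is deterministic.

### B. Step II

The next statement holds for all small subsets of $X$ at once. This is why the number of merges does not matter.

*Proposition 3.4:* If $Y\subset X$ and $|Y|\le2m$, then $Y\cap X^\circ\subseteq\mathbf{Prune}(Y)$.

*Proof:* Consider

$$W=\sum_{z\in Y}\min\{\|z\|^2,a/2\}\frac{zz^\top}{\|z\|^2}.$$

The points with $\|z\|^2\le1/(2m)$ contribute a matrix of trace at most one. The remaining points contribute at most $Z(\varphi_1)$. By (9) and $\ln\Lambda\le\ln10+0.4\ln d$,

$$\|W\|\le3+2\ln(2d\Lambda)\le9+3\ln d<\Lambda. \tag{10}$$

Let $\lambda=\|G_{w^*}\|$, and suppose that $\lambda>\Lambda$. By (3) and $\theta\Lambda=a/2$,

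$$w_z^*\|z\|^2\le\min\{\|z\|^2,\theta\lambda\}\le\frac\lambda\Lambda\min\{\|z\|^2,a/2\}.$$

Thus $G_{w^*}\preceq(\lambda/\Lambda)W$, and (10) gives $\lambda<\lambda$. This contradiction proves $\lambda\le\Lambda$.

If $z$ is discarded, then $w_z^*=1$, and (3) gives $\|z\|^2\le\theta\Lambda=a/2$. So $z\notin X^\circ$. ∎

### C. Step III

It remains to analyze the reading operation. Let $\mathcal K=\{G:\ G\approx_\varepsilon I\}$.

*Proposition 3.5:* There is $\hat G\in\mathcal K$ such that $T_Y(\hat G)=\hat G$ for every finite $Y$ with $X^\circ\subseteq Y\subset X$.

*Proof:* By (8), the core spans the space. For $G\in\mathcal K$,

$$e^{-\varepsilon}\|z\|^2\le\ell_G(z)\le e^{\varepsilon}\|z\|^2. \tag{11}$$

Since $e^\varepsilon<2$, a point outside the core has $\ell_G(z)<a$, and its term in (4) vanishes. Hence $T_Y=T_{X^\circ}$ on $\mathcal K$.

Applying (11) separately to the two minima in (4) gives

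$$\tfrac14Z(\varphi_-)\preceq T_{X^\circ}(G)\preceq\tfrac14Z(\varphi_+).$$

By (6) and (7), the continuous map $T_{X^\circ}$ sends the compact convex set $\mathcal K$ into itself. Brouwer's theorem provides $\hat G$. ∎

*Proposition 3.6:* For each such $Y$, the matrix $\hat G$ is the only positive definite solution of $G=T_Y(G)$.

*Proof:* Call $z\in Y$ *interior* if $a<\ell_{\hat G}(z)<b$. By (11), every point with $2a<\|z\|^2<b/2$ is interior. By (8), the interior points span the space.

Let $G_1$ be any solution. Change coordinates so that $\hat G=I$ and $G_1=\operatorname{diag}(e^{-\beta_j})$. Put $G_s=\operatorname{diag}(e^{-s\beta_j})$ and

$$u_z(s)=\ln\ell_{G_s}(z)=\ln\sum_jz_j^2e^{s\beta_j},\qquad \rho(u)=\frac14\int_{-\infty}^u\varphi_{a,b}(e^\tau)\,d\tau.$$

Each $u_z$ is convex, and $\rho$ is convex, nondecreasing and continuously differentiable. Therefore

$$\Phi(s)=\ln\det G_s+\sum_{z\in Y}\rho(u_z(s))$$

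is a linear function plus a sum of convex functions. Its derivative is

$$\Phi'(s)=\sum_j\beta_je^{s\beta_j}\big(T_Y(G_s)-G_s\big)_{jj},$$

which vanishes at $s=0$ and $s=1$. So $\Phi$ is constant on $[0,1]$, and every $\rho\circ u_z$ is affine there.

If $z$ is interior, then $\rho$ is smooth near $u_z(0)$, with $\rho'>0$ and $\rho''>0$. The identity $\rho''(u_z')^2+\rho'u_z''=0$ forces $u_z'(0)=u_z''(0)=0$. Consequently,

$$\sum_j\beta_j^2z_j^2=(e^{u_z})''(0)=0.$$

The interior points span the space, so every $\beta_j$ is zero and $G_1=\hat G$. ∎

We now finish the proof of Theorem 3.1. Suppose that $S_i^k=S$. Every sketch in the causal past of this event is a subset of $X$, and every pruning acts on at most $2m$ points. Each core point enters the sketch of the node that drew it. By Proposition 3.4, it survives there and along the chain of messages to $i$. Hence $X^\circ\subseteq Y_i\subset X$. Propositions 3.5 and 3.6 give $\mathbf{Read}(Y_i)=\hat G$, which depends only on $X^\circ$. ∎

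*Remark 3.7:* The arrival times need little precision. Round each one up to a power of $e^{\eta}$, where $\eta=\varepsilon/30$, and distinguish the points by random tags. Rounding preserves directions and lowers squared norms by a factor of at most $e^\eta$.

Since $\varphi_+$ and $\varphi_1$ are nondecreasing, (6) and (9) persist. Applying Lemma 3.3 to $\varphi_-(e^{-\eta}\,\cdot)$ replaces the bound in (7) by $e^{-20\varepsilon/21-\eta}\ge e^{-\varepsilon}$. The points counted in (8) remain interior because $e^{\varepsilon+\eta}<2$. The proof therefore applies to the rounded points.

If the vectors $v$ have $\omega$-bit coordinates, this gives messages of $O\big(m(d\omega+\log\frac{nd}{\varepsilon\delta})\big)$ bits. Tag collisions and arrival times below $\delta/(nd)$ add $O(\delta)$ to the failure probability.

*Corollary 3.8:* Under Assumption 2.1, each of the following holds with probability at least $1-\delta$, on all schedules and at every node from its flooding time onward.

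(a) Let $F$ be $\mu$-strongly convex and each $\nabla^2f_i$ be $L_2$-Lipschitz. If $A_i=\nabla^2f_i(x_i)$, where $\|x_i-x^*\|\le r$ and $L_2r\le\mu/2$, then

$$\hat H/n\approx_{\varepsilon+2L_2r/\mu}\nabla^2F(x^*).$$

(b) In the setting of (5), all these nodes compute the same $\hat p$, and

$$\|\hat p-p\|_H\le2\varepsilon\sigma,\qquad\sigma^2:=\sum_i\|p_i-p\|_{A_i}^2.$$

*Proof:* For (a), use $\|H/n-\nabla^2F(x^*)\|\le L_2r$, together with $\nabla^2F(x^*)\succeq\mu I$ and $1-x\ge e^{-2x}$ on $[0,1/2]$.

For (b), let $B=\sum_iB_i$, so that $\|(y,1)\|_B^2=\|y-p\|_H^2+\sigma^2$. Put $\xi=(p,1)$ and $u=(\hat p-p,0)$. Optimality gives $u^\top B\xi=0$ and $u^\top\hat B(\xi+u)=0$. Since $\hat B\approx_\varepsilon B$,

$$e^{-\varepsilon}\|u\|_B^2\le u^\top\hat Bu=-u^\top\big(\hat B-(\cosh\varepsilon)B\big)\xi\le(\sinh\varepsilon)\,\|u\|_B\,\sigma.$$

Finally, $\|u\|_B=\|\hat p-p\|_H$ and $e^\varepsilon\sinh\varepsilon\le2\varepsilon$. ∎

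Part (a) supplies, in relative form, the accuracy that [1, Assumption 3.1] postulates.

## IV. LOWER BOUND ON THE MESSAGE LENGTH

A well-conditioned Hessian can be described to accuracy $\varepsilon$ with $O(d^2\log(d/\varepsilon))$ bits. We now show that the additional factor $\varepsilon^{-2}$ in Theorem 3.1 is nearly unavoidable.

*Theorem 4.1:* There are absolute constants $C,\varepsilon_0>0$ such that, for all $d\ge1$ and $0<\varepsilon\le\varepsilon_0$, some strongly connected digraph with at most $\varepsilon^{-2}$ nodes has the following property.

Restrict the inputs so that each $A_i$ is zero or satisfies $I\preceq A_i\preceq3I$. Suppose that, for each such input with $H\succ0$, each fixed schedule and each node, a protocol outputs a matrix $\approx_\varepsilon H$ at the flooding time of that node with probability at least $2/3$. Then its worst-case message length is at least

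$$d^2\varepsilon^{-2}\,2^{-C\sqrt{\log_2(1/\varepsilon)}}\quad\text{bits}.$$

This holds even if the nodes have identifiers, know the graph and share randomness.

*Remark 4.2:* For these inputs, factors with $O(\log(d/\varepsilon))$-bit coordinates suffice. By Remark 3.7, the upper and lower bounds on this class agree in bits up to a factor $\varepsilon^{-o(1)}\operatorname{polylog}(2d)$.

*Proof:* We recover many local Hessians from few messages. The reuse of simultaneous messages across queries follows Babai, Gál, Kimmel and Lokam [22]. The Fourier reconstruction from noisy sums follows Dwork and Yekhanin [23].

Let $q=\lceil\sqrt{\log_2(1/\varepsilon)}\rceil$, and let $h$ be the largest integer with

$$2^{hq}\le10^{-6}\,9^{-q}\varepsilon^{-2}. \tag{12}$$

Put $U=(\mathbb F_2^h)^q$ and $N=|U|-1$. For small $\varepsilon$, we have $1\le h\le2q$ and $N\ge\varepsilon^{-2}2^{-O(q)}$.

The network has one source for each $u\in U\setminus\{0\}$, relays $0,\dots,q$, and a sink. Every source links to every relay, every relay links to the sink, and the sink links to every source.

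### A. Step I

We construct a large, well-separated family of inputs. Let $d_0=d(d+1)/2$, and let $\Sigma$ be a uniformly random symmetric sign matrix. For a unit vector $x$, Hoeffding's inequality gives

$$\mathbb P\big(|x^\top\Sigma x|>5\sqrt d\big)\le2e^{-25d/4}.$$

A union bound over a $1/4$-net of size at most $9^d$ shows that $\|\Sigma\|\le10\sqrt d$ with probability at least $3/4$. So at least $2^{d_0/2}$ sign matrices satisfy this bound.

Regard $N$-tuples of these matrices as strings of length $Nd_0$. A Hamming ball of radius $Nd_0/20$ contains at most $2^{0.3Nd_0}$ strings. Greedy selection therefore gives at least $2^{Nd_0/5}$ tuples at pairwise distance greater than $Nd_0/20$.

Set $A_u=2I+\Sigma_u/(10\sqrt d)$. We obtain a family $\mathcal C$ of tuples with $I\preceq A_u\preceq3I$ such that

$$\log_2|\mathcal C|\ge\frac{Nd^2}{10},\qquad\sum_{u\ne0}\|A_u-A'_u\|_F^2>\frac{Nd}{1000}\quad\text{for distinct }A,A'\in\mathcal C. \tag{13}$$

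### B. Step II

For $y=(y_1,\dots,y_q)\in U$, define

$$Q_j(y_j)=\{u:\langle y_j,u_j\rangle=1\},\qquad Q(y)=\bigcup_{j=1}^qQ_j(y_j),\qquad H_y(A)=\sum_{u\in Q(y)}A_u.$$

*Lemma 4.3:* If $A,A'\in\mathcal C$ and $H_y(A)\approx_{2\varepsilon}H_y(A')$ for all $y\ne0$, then $A=A'$.

*Proof:* Let $E_u=A_u-A'_u$ for $u\ne0$, and let $E_0=-\sum_{u\ne0}E_u$. For every $y$, including $y=0$, for which $Q(y)$ is empty,

$$\Big\|\sum_{u\in Q(y)}E_u\Big\|\le3N(e^{2\varepsilon}-1)\le12\varepsilon N.$$

For $J\subseteq[q]$, let $y_J$ be $y$ with the blocks outside $J$ set to zero. Expanding the product gives

$$(-1)^{\langle y,u\rangle}=\prod_{j=1}^q\big(2\cdot\mathbf 1[u\notin Q_j(y_j)]-1\big)=1-\sum_{J\subseteq[q]}2^{|J|}(-1)^{q-|J|}\,\mathbf 1[u\in Q(y_J)].$$

The absolute values of the coefficients in the sum add up to $3^q$, and $\sum_{u\in U}E_u=0$. Hence $\tilde E(y)=\sum_{u\in U}(-1)^{\langle y,u\rangle}E_u$ has spectral norm at most $12\cdot3^q\varepsilon N$. By Parseval's identity and (12),

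$$\sum_{u\in U}\|E_u\|_F^2=\frac1{|U|}\sum_{y\in U}\|\tilde E(y)\|_F^2\le144\cdot9^q\varepsilon^2N^2d<\frac{Nd}{1000}.$$

By (13), $A=A'$. ∎

### C. Step III

For $A\in\mathcal C$ and $y\ne0$, consider the following execution. Source $u$ has input $A_u$ if $u\in Q(y)$, and every other node has input zero. Thus $H=H_y(A)\succ0$. The nodes act in a fixed order:

1. Each source broadcasts once.
2. Relay $j\in[q]$ reads the messages from $Q_j(y_j)$ and broadcasts.
3. Relay $0$ reads the messages from the sources outside $Q(y)$ and broadcasts.
4. The sink reads all the relay messages.

The sink has now heard from every node. All other messages can be delivered afterwards, so no loss is needed.

Fix the random string of the protocol, including all private randomness. The message of relay $0$ does not depend on $A$. The message of relay $j\in[q]$ depends only on $A$ and $y_j$, and not on the other blocks of $y$. Therefore a list of $q2^h$ messages determines the output of the sink for every $y$.

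Take $K=\lceil18\ln(2N)\rceil$ independent random strings. Call $A$ *good* if, for every $y\neq0$, a strict majority of the $K$ outputs are $\approx_\varepsilon H_y(A)$. By Hoeffding's inequality, each $A$ is good with probability at least $1-Ne^{-K/18}\ge1/2$. We can thus fix the strings so that at least half of $\mathcal C$ is good.

Suppose that two good tuples produce the same $Kq2^h$ messages. For each $y\ne0$ their majorities intersect, so one output approximates both sums. By Lemma 4.3, the tuples are equal. If every message has at most $s$ bits, it follows that

$$(s+1)Kq2^h\ge Nd^2/10-1.$$

Since $Kq2^h=2^{O(q)}$ and $N\ge\varepsilon^{-2}2^{-O(q)}$, the theorem follows. ∎

## V. ANALYTICAL EXAMPLES

### A. Least Squares

Let $f_i(x)=\|C_ix-c_i\|^2$ with $\sum_iC_i^\top C_i\succ0$. Apply (5) at $x=0$, taking $A_i=2C_i^\top C_i$ and letting $-p_i$ be any minimizer of $f_i$. Then $p=-x^*$ and $\sigma^2=2\sum_i(f_i(x^*)-\min f_i)$. By Corollary 3.8(b), with probability at least $1-\delta$, every node holds from its flooding time onward the same point $\hat x=-\hat p$, and

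$$F(\hat x)-F(x^*)\le4\varepsilon^2\Big(F(x^*)-\frac1n\sum_i\min f_i\Big)\le4\varepsilon^2F(x^*).$$

Neither a step size nor a bound on the condition number is needed.

### B. Comparison with Linear Tracking

We use a standard slowly mixing digraph. For even $n\ge6$, take two directed paths with $n/2$ nodes each. The last node of each path links to the first node of the other. Every node that is neither first nor last also links back to the first node of its own path. Give the two first nodes the Hessians $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$, and give the other nodes zero. Then $H=I$.

Run Algorithm 1 of [1] in synchronous rounds, with any mixing parameter $\gamma\in(0,1]$. Each Hessian spreads like a possibly lazy random walk. Leaving a path requires $n/2-2$ consecutive forward choices, each of probability $1/2$. After $k$ rounds, the matrices on the first path therefore sum to $\operatorname{diag}(1-\pi_k,\pi_k)$, where $\pi_k\le k\,2^{2-n/2}$.

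If every node's matrix has a scalar multiple that is $\approx_{1/2}H$, then this sum has condition number at most $e$. That forces $\pi_k>1/4$, and so $k>2^{n/2-4}$. Hessian flooding reaches the same accuracy within $n$ rounds, with probability at least $1-\delta$ and messages of $O(\log(2/\delta))$ real numbers.

## VI. CONCLUSIONS

For a snapshot of positive semidefinite local Hessians, the nodes of a fully asynchronous network can agree, with high probability, on an approximation of the sum at the flooding time. The message length needed for this is close to $d^2/\varepsilon^2$.

The constants in (2) are large, and we have not tested the mechanism numerically. A gap of $\varepsilon^{-o(1)}\operatorname{polylog}(2d)$ remains between the bounds. A new snapshot requires a new run with fresh randomness, and it would be useful to follow drifting Hessians within a single sketch.
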